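# A Short Proof of the Throughput and Delay Guarantees of QPS-r

Claude

*Autonomous unpublished manuscript*

## Abstract

QPS-r is a switching algorithm for input-queued switches that does $O(1)$ work per port. Gong, Xu, Liu and Maguluri proved that it shares the known guarantees of maximal matchings. If every port is loaded below $1/2$, the queues are stable and the mean backlog obeys an explicit bound, under both i.i.d. and finite-state Markovian arrivals. Their proof is a calculation with acceptance probabilities followed by four drift analyses.

We prove these results, under the same traffic assumptions, with two counting arguments. Swapping two packets shows that a random waiting packet shares a port with at least one departing packet on average. Counting the pairs of packets that share a port then bounds the backlog, for both traffic models at once, and stability follows from this bound. Our constants are never worse than the original ones.

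## 1. Introduction

A crossbar switch must match its input ports to its output ports in every time slot, and at high line rates it has very little time to do so. Maximal matchings are a popular compromise between cost and quality. They keep the switch stable at any load below $1/2$ [3], with a mean delay that does not grow with the number of ports under i.i.d. traffic with bounded batches [4, 5].

### 1.1 The Guarantees of QPS-r

Gong, Xu, Liu and Maguluri [1] showed that a single round of Queue-Proportional Sampling (QPS) [2] earns the same guarantees, although its matchings need not be maximal. They first prove that QPS-1 satisfies a *weak departure inequality* [1, Lemma 1]. They then prove that, at load below $1/2$, this inequality gives stability and a backlog bound. They do so for i.i.d. arrivals [1, Theorems 1 and 2] and for arrivals driven by a finite, irreducible, aperiodic Markov chain that permits arbitrarily long idle periods [1, Theorems 3 and 4].

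Each of the four theorems has its own drift analysis. The two stability proofs use the one-step and the multi-step Foster–Lyapunov criteria. The two backlog proofs use a moment bound lemma and steady-state identities for the departures.

### 1.2 Two Counts in Place of Five Calculations

Our proof makes two changes.

First, we view QPS as sampling *packets* uniformly. The weak departure inequality then follows by swapping two packets at one input port, and no probability has to be computed.

Second, we follow the packets that are *left behind* in a slot, and count the pairs of packets that share a port. The change in this count has only three terms, and none of them multiplies arrivals by departures. One telescoping sum bounds the time-average backlog under both traffic models. Positive recurrence is a consequence of this bound, so it needs no drift analysis of its own.

The pair count is a variant of Neely's Lyapunov function [4], which [1] also uses. Section 6 details what we borrow. The only outside results we use are the basic limit theorems for Markov chains and, to convert backlog into delay, Little's law.

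Sections 2 and 3 describe the switch and the algorithm. Section 4 contains the proof, and Section 5 reads off the bounds of [1]. Sections 6 and 7 discuss related work and conclude.

## 2. Background on Crossbar Scheduling

### 2.1 The Switch

An $N\times N$ switch keeps one queue for each input–output pair $(i,j)$. The matrices $Q(t)$, $A(t)=(a_{ij}(t))$ and $D(t)$ record the queue lengths, arrivals and departures in slot $t$. The matrix $D(t)\le Q(t)$ is a *matching*, that is, a 0-1 matrix with at most one 1 in each row and column. Starting from an arbitrary fixed $Q(0)$,

$$Q(t+1)=Q(t)-D(t)+A(t).$$

A switching algorithm chooses $D(t)$ using $Q(0)$, the arrivals before slot $t$, and its own random choices, which are independent of the arrival process. It is *memoryless* if it draws $D(t)$ afresh from a distribution that depends only on $Q(t)$.

### 2.2 The Traffic

Let $\Lambda=(\lambda_{ij})=\mathbf E A(0)$ and $\lambda=\sum_{i,j}\lambda_{ij}$. The *load* $\rho$ is the largest row or column sum of $\Lambda$. We consider the two traffic models of [1].

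- **I.i.d. arrivals.** The variables $a_{ij}(t)$ are mutually independent. The law of $a_{ij}(t)$ does not depend on $t$ and has finite variance $\sigma_{ij}^2$. (In [1] it is also bounded.) We put $Z(t)=Q(t)$.
- **Markovian arrivals.** $A(t)$ is a function of $X(t)$, where $X$ is a stationary, irreducible, aperiodic Markov chain with finitely many states. For every $\tau$, there is a positive probability that no packet arrives in $\tau$ consecutive slots. We put $Z(t)=(Q(t),X(t))$.

Under a memoryless algorithm, $Z$ is a Markov chain in both models.

## 3. The QPS-r Algorithm

In one QPS iteration, every nonempty input port independently picks one of its packets uniformly at random and proposes it to that packet's output port. An output is therefore chosen with probability proportional to the length of its queue at that input, which is the usual description of QPS. Every output port that receives proposals accepts one from a longest queue, breaking ties at random.

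The order of service within a queue does not affect the queue lengths, so we may treat the accepted packets as the ones that depart. QPS-r performs $r$ iterations, with the later ones adding edges between ports that are still unmatched. It is memoryless.

## 4. Throughput and Delay Analysis

### 4.1 Preliminaries

We regard a nonnegative integer matrix $Y=(y_{ij})$ as a collection of $|Y|=\sum_{i,j}y_{ij}$ packets. Two packets *conflict* if they have the same input or the same output. In particular, each packet conflicts with itself. Let $Y^\dagger_{ij}$ be the sum of the entries of $Y$ that lie in row $i$ or column $j$, and define

$$\langle Y,W\rangle=\sum_{i,j}y_{ij}W^\dagger_{ij},\qquad \Phi(Y)=\frac{\langle Y,Y\rangle-|Y|}{2}.$$

Thus $\langle Y,W\rangle$ counts the conflicting pairs consisting of a packet of $Y$ and a packet of $W$. Likewise, $\Phi(Y)\ge0$ counts the unordered pairs of distinct conflicting packets within $Y$. Two facts are immediate from these descriptions.

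**Fact 1.** $\Phi(Y+W)=\Phi(Y)+\langle Y,W\rangle+\Phi(W)$.

**Fact 2.** If $D$ is a matching, then $\Phi(D)=0$ and $\langle D,D\rangle=|D|$.

The load enters the proof through the following property of the arrivals.

**Fact 3.** In either traffic model, if $\rho<1/2$, there are an integer $K\ge0$ and a number $\xi\in[0,1)$ such that

$$\mathbf E\big[A^\dagger_{ij}(t)\mid A(s),\ s<t-K\big]\le\xi\qquad\text{for all } i,j \text{ and all } t\ge K. \tag{1}$$

Indeed, $\Lambda^\dagger_{ij}\le2\rho<1$. For i.i.d. arrivals, take $K=0$ and $\xi=2\rho$. For Markovian arrivals, the law of $X(t)$ given $X(t-K-1)$ tends to the stationary law as $K\to\infty$, uniformly over the finitely many starting states. The left side of (1) therefore tends uniformly to $\Lambda^\dagger_{ij}$.

### 4.2 Why Is One Iteration Enough?

The weak departure inequality of [1] reads

$$\mathbf E\big[\langle Q(t),D(t)\rangle\mid Q(t)\big]\ge|Q(t)|. \tag{2}$$

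It says that a uniformly random packet conflicts with at least one departing packet on average.

**Lemma 1.** *For every $r\ge1$, QPS-r satisfies (2).*

*Proof.* Adding edges to $D$ can only increase $\langle Q,D\rangle$, so we may take $r=1$. Fix $Q\ne0$, and fix the random choices used to break ties. The departures are then determined by the list $\omega$ of proposed packets, one per nonempty input, and all lists are equally likely.

Let $x$ be a uniformly random packet, independent of $\omega$. Let $n(x,\omega)\in\{0,1,2\}$ be the number of departing packets that conflict with $x$. Then $\mathbf E\,n=\mathbf E\langle Q,D\rangle/|Q|$, so it suffices to show that $\mathbf P(n=2)\ge\mathbf P(n=0)$.

Let $y$ be the packet proposed by the input of $x$, and let $\omega'$ be $\omega$ with $y$ replaced by $x$. The swap $(x,\omega)\mapsto(y,\omega')$ is its own inverse, so it preserves the uniform distribution.

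Suppose that $n(x,\omega)=0$. Then the output of $x$ received no proposal, and $y$ lost to a proposal from another input. In particular, $x$ and $y$ have different outputs. Under $\omega'$, the packet $x$ is the only proposal at its output, so it departs. The output of $y$ still has the proposal from the other input, so a second packet departs through it. Both departing packets conflict with $y$, and hence $n(y,\omega')=2$. ∎

### 4.3 Backlog Analysis

Given $K$ and $\xi$ as in (1), put $c_k=\mathbf E\langle A(0),A(k)\rangle$ and

$$B=\mathbf E\,\Phi(A(0))+\sum_{k=1}^Kc_k,\qquad M=\lambda+\frac{B}{1-\xi}.$$

**Theorem 1.** *Let the arrivals be stationary, have finite second moments, and satisfy (1) with $\xi<1$. Then every algorithm that satisfies (2) has*

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbf E|Q(t)|\le M.$$

*Proof.* All expectations below are finite, because $Q(t)\le Q(0)+\sum_{s<t}A(s)$. Let $U(t)=Q(t)-D(t)$ be the packets left behind in slot $t$, and let $u_t=\mathbf E|U(t)|$. Since $Q(t)=U(t)+D(t)$ and $Q(t+1)=U(t)+A(t)$, Facts 1 and 2 give

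$$\Phi(Q(t+1))-\Phi(Q(t))=\underbrace{\Phi(A(t))+\langle U(t),A(t)\rangle}_{\text{pairs created}}-\underbrace{\langle U(t),D(t)\rangle}_{\text{pairs removed}}. \tag{3}$$

*Pairs removed.* Subtracting $\langle D(t),D(t)\rangle=|D(t)|$ from both sides of (2) and taking expectations gives

$$\mathbf E\langle U(t),D(t)\rangle\ge u_t. \tag{4}$$

*Pairs created.* Let $t\ge K$. A packet left behind in slot $t$ was either left behind in slot $t-K$ or has arrived since, so

$$U(t)\le U(t-K)+\sum_{k=1}^KA(t-k).$$

The matrix $U(t-K)$ is determined by the arrivals before slot $t-K$ and the algorithm's independent random choices. Hence (1) gives $\mathbf E\langle U(t-K),A(t)\rangle\le\xi u_{t-K}$. By stationarity,

$$\mathbf E\big[\Phi(A(t))+\langle U(t),A(t)\rangle\big]\le B+\xi u_{t-K}. \tag{5}$$

Now take expectations in (3) and sum over $K\le t<T$. By (4), (5) and $\Phi\ge0$,

$$\sum_{K\le t<T}u_t\le\mathbf E\,\Phi(Q(K))+TB+\xi\sum_{t<T}u_t .$$

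Thus $(1-\xi)\sum_{t<T}u_t\le TB+O(1)$ as $T\to\infty$. The theorem follows because $\mathbf E|Q(t+1)|=u_t+\lambda$. ∎

### 4.4 Throughput Analysis

To pass from time averages to the steady state, we use these standard facts about a Markov chain $Z$ on a countable state space [6, Chapter 5].

- For each state $z$, the average $\frac1T\sum_{t<T}\mathbf P(Z(t)=z)$ tends to $\mathbf P(Z\text{ visits }z)/m_z$. Here $m_z$ is the mean return time of $z$, which is infinite unless $z$ is positive recurrent.
- A positive recurrent class has the unique stationary distribution $\pi(z)=1/m_z$. If the class is aperiodic, a chain started in it converges in distribution to $\pi$.

**Theorem 2.** *Consider either traffic model with $\rho<1/2$, and let $K$ and $\xi<1$ satisfy (1). Suppose that the algorithm satisfies (2) and that $Z$ is a Markov chain.*

*(I) Suppose that some state $z^*$ is reachable from every state, as is the case when $Z$ is irreducible. Then the class of $z^*$ is positive recurrent, and $Z$ enters it with probability one. The stationary queue length matrix $\bar Q$ satisfies*

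$$\mathbf E|\bar Q|\le M.$$

*(II) Suppose that (2) holds conditionally on $Z(t)$, which is automatic if the arrivals are i.i.d. or the algorithm is memoryless. Then such a state $z^*$ exists, and $Q(t)$ converges in distribution to $\bar Q$.*

*Proof.* (I) Let $\mu(z)=\lim_T\frac1T\sum_{t<T}\mathbf P(Z(t)=z)$. Only finitely many states have $|Q|\le R$. By Theorem 1 and Markov's inequality, $\mu$ gives them mass at least $1-M/R$. Hence $\mu$ has total mass one, and some state is positive recurrent.

Every recurrent state leads to $z^*$, so it lies in the class $C$ of $z^*$. Thus $C$ is positive recurrent and $\mu=\mathbf P(Z\text{ enters }C)\,\pi$. Comparing total masses shows that this probability is one and that $\mu=\pi$. Fatou's lemma and Theorem 1 now give $\mathbf E|\bar Q|\le M$.

(II) It suffices to find an aperiodic state that is reachable from every state. By (2), a nonempty switch sends a packet with positive probability in every state of $Z$. It can therefore empty during any long enough period without arrivals.

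For i.i.d. arrivals, $\mathbf P(A(t)=0)>0$, because the entries are independent nonnegative integers with means below 1. So $z^*=0$ is reachable from every state and can return to itself in one step.

For Markovian arrivals, a long period without arrivals must repeat a state of $X$. Hence $X$ has a cycle of arrival-free states, say of length $p$ through $x^*$. The state $z^*=(0,x^*)$ can return to itself in $p$ steps.

Now start from any state $(q,x)$. Since $X$ is finite, irreducible and aperiodic, it can move from $x$ to $x^*$ in exactly $\ell$ steps for some $\ell\equiv1\pmod p$. Let it do so and then go around the cycle until the switch is empty. This reaches $z^*$ in a number of steps congruent to 1 modulo $p$. Starting from $z^*$ itself shows that $z^*$ is aperiodic. ∎

**Remark.** The proof of [1, Theorem 3] also relies on the condition in (II): the conditioning step in its Appendix B takes the departures to depend on the past only through the current queue lengths. We use the condition only for reachability and aperiodicity. For an irreducible chain, positive recurrence and the bound follow from (2) alone.

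Lemma 1 and Theorem 2 give the throughput guarantee.

**Corollary 1.** *Under i.i.d. or Markovian arrivals with $\rho<1/2$, QPS-r is stable for every $r\ge1$. The chain $Z$ has a single recurrent class, which is positive recurrent, and $Q(t)$ converges in distribution to a limit $\bar Q$ with $\mathbf E|\bar Q|\le M$.*

## 5. Delay Bounds under i.i.d. and Markovian Arrivals

It remains to compare $M$ with the constants of [1]. Since $\mathbf E\,\Phi(A(0))=(c_0-\lambda)/2$,

$$M=\frac{c_0+(1-2\xi)\lambda+2\sum_{k=1}^Kc_k}{2(1-\xi)}. \tag{6}$$

If different queues have independent arrival processes, then

$$c_k=\sum_{i,j}\big(\theta_{ij}(k)+\lambda_{ij}\Lambda^\dagger_{ij}\big),\qquad \theta_{ij}(k)=\operatorname{Cov}\big(a_{ij}(0),a_{ij}(k)\big). \tag{7}$$

The two corollaries below hold under the hypotheses of Theorem 2(I), and in particular for QPS-r at any load $\rho<1/2$.

### 5.1 I.i.d. Arrivals

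**Corollary 2** ([1, Theorem 2]). *Under i.i.d. arrivals,*

$$\mathbf E|\bar Q|\le\frac{1}{2(1-2\rho)}\sum_{i,j}\big(\sigma_{ij}^2-\lambda_{ij}\Lambda^\dagger_{ij}+\lambda_{ij}\big).$$

*Proof.* With $K=0$ and $\xi=2\rho$, equations (6) and (7) give

$$M=\frac{1}{2(1-2\rho)}\sum_{i,j}\big(\sigma_{ij}^2+\lambda_{ij}(\Lambda^\dagger_{ij}-4\rho)+\lambda_{ij}\big). \tag{8}$$

Since $\Lambda^\dagger_{ij}\le2\rho$, we have $\Lambda^\dagger_{ij}-4\rho\le-\Lambda^\dagger_{ij}$. ∎

If $a_{ij}(t)\le a_{\max}$, then $\sigma^2_{ij}\le a_{\max}\lambda_{ij}$. By (8) and Little's law, the mean delay is then

$$\frac{\mathbf E|\bar Q|}{\lambda}\le\frac{a_{\max}+1-2\rho}{2(1-2\rho)},$$

whatever the value of $N$. For Bernoulli arrivals the right side is $(1-\rho)/(1-2\rho)$, which implies the bound $1/(1-2\rho)$ stated in [1].

### 5.2 Markovian Arrivals

**Corollary 3** ([1, Theorem 4]). *Under Markovian arrivals, for any $K$ and $\xi<1$ satisfying (1),*

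$$\mathbf E|\bar Q|\le\frac{1}{2(1-\xi)}\sum_{i,j}\Big(\mathbf E[a_{ij}(0)A^\dagger_{ij}(0)]+\lambda_{ij}+2\sum_{k=1}^K\mathbf E[a_{ij}(0)A^\dagger_{ij}(k)]\Big).$$

*If the arrival processes of different queues are independent, this reads*

$$\mathbf E|\bar Q|\le\frac{1}{2(1-\xi)}\sum_{i,j}\Big(\sigma_{ij}^2+\lambda_{ij}\Lambda^\dagger_{ij}+\lambda_{ij}+2\sum_{k=1}^K\big(\lambda_{ij}\Lambda^\dagger_{ij}+\theta_{ij}(k)\big)\Big),$$

*where $\sigma_{ij}^2=\theta_{ij}(0)$.*

*Proof.* By (6), the first right-hand side equals $M+\xi\lambda/(1-\xi)$. The second form follows from (7). ∎

The constants $K_\rho$ and $\xi(K_\rho)$ of [1] satisfy (1) by their definition. With this choice, Corollary 3 gives exactly the two bounds of [1, Theorem 4], and $M$ is smaller than they are by $\xi\lambda/(1-\xi)$.

## 6. Related Work

**Analyses of maximal matchings.** Dai and Prabhakar [3] proved the throughput guarantee for maximal matchings by fluid limits. Neely [4, 5] obtained the delay bounds using the Lyapunov function $\langle Q,Q\rangle$, which equals $2\Phi(Q)+|Q|$. Handling correlated arrivals by looking back $K$ slots is also not new: it is used in Neely's analysis and in [1, Appendix D].

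Telescoping a drift inequality into a time-average bound is standard, as is deducing positive recurrence from such a bound. Cogill and Lall [7], for example, telescope quadratic functions with tuned linear terms to study maximal matchings with speedup. Our contribution here is the split at $U(t)$ in (3), which lets one short computation serve for all four theorems of [1].

**Queue-proportional sampling.** QPS was introduced in [2]. The algorithm QPS-r, inequality (2), and the guarantees reproved here are due to [1], as is the idea of using an idle period to empty the switch. Our proof of Lemma 1 is a switching argument of a kind familiar in combinatorics, but we have not seen it applied to QPS. Later papers develop sliding-window and optical variants of the algorithm [8, 9]. We know of no earlier proof of these guarantees for QPS-r other than that of [1].

## 7. Conclusion

In each slot, QPS-r removes on average at least one conflicting pair for every packet it leaves behind. At load below $1/2$, arrivals create in the long run fewer than one such pair per packet left behind, plus a constant number per slot. Balancing the two counts gives the stability and delay guarantees of [1] in both traffic models.

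## References

[1] L. Gong, J. Xu, L. Liu and S. T. Maguluri. QPS-r: A cost-effective iterative switching algorithm for input-queued switches. arXiv:1905.05392. Conference version in *Proc. VALUETOOLS*, 2020, pp. 19–26. Numbering follows the arXiv version that includes Markovian arrivals.

[2] L. Gong, P. Tune, L. Liu, S. Yang and J. Xu. Queue-proportional sampling: A better approach to crossbar scheduling for input-queued switches. *Proc. ACM Meas. Anal. Comput. Syst.* 1(1), 2017.

[3] J. G. Dai and B. Prabhakar. The throughput of data switches with and without speedup. *Proc. IEEE INFOCOM*, 2000, pp. 556–564.

[4] M. J. Neely. Delay analysis for maximal scheduling in wireless networks with bursty traffic. *Proc. IEEE INFOCOM*, 2008.

[5] M. J. Neely. Delay analysis for maximal scheduling with flow control in wireless networks with bursty traffic. *IEEE/ACM Trans. Netw.* 17(4), 2009.

[6] R. Durrett. *Probability: Theory and Examples*, 5th edition. Cambridge University Press, 2019.

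[7] R. Cogill and S. Lall. A delay analysis of maximal matching switching with speedup. arXiv:cs/0605030, 2006.

[8] J. Meng, L. Gong and J. Xu. Sliding-window QPS (SW-QPS): A perfect parallel iterative switching algorithm for input-queued switches. *ACM SIGMETRICS Perform. Eval. Rev.* 48(3), 2021, pp. 71–76.

[9] D. Song, Q. Yu and J. Xu. QPS-ToR: A parallel iterative switching algorithm for reconfigurable optical datacenter switching. arXiv:2609.09400, 2026.
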